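# The Exact Risk in Sequential Inverse Problems with Imperfectly Measured Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey instruments record the same signal many times, each time through a different blur, and each blur has to be measured. Homrighausen and Genovese (2012) bounded the risk of recovering the signal when the blurring operators are known exactly, share their eigenvectors, and accumulate information at the same rate in all directions. We remove all three assumptions and replace the rate by an exact constant. For any bounded sequence of operators, each observed with Gaussian error of fixed size, we construct a recursively computable estimator with risk at most $(1+o(1))\operatorname{tr}J_n^{-1}$. Here $J_n$ is the information carried by optimally denoised operators. The bound is nonasymptotic and needs only that the smallest eigenvalue of $J_n$ exceed a power of $\log n$. A matching lower bound holds at every sequence of operators. We also show that the logarithmic condition cannot be dropped and that its exponent must grow linearly with the dimension.

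## 1. Introduction

A ground-based telescope sees the sky through an atmosphere that changes between exposures. The blur in an exposure is inferred from a reference star in the same frame, and this measurement is itself noisy. As the survey continues, the number of frames grows, but no individual blur becomes better known.

Homrighausen and Genovese (2012), hereafter HG, describe such data by
$$Y_i=K_i\theta+\varepsilon W_i,\qquad i=1,2,\ldots, \tag{1}$$
with an unknown signal $\theta\in\mathbb R^p$ at fixed resolution $p$. Let $S_n=\sum_{i\le n}\mathbb EK_i^\top K_i$. Their main result (HG, Theorem 2) bounds the risk of a shrinkage estimator, uniformly over a ball, by a multiple of
$$\gamma_n=\varepsilon^2/\lambda_{\min}(S_n).$$
It assumes that the $K_i$ are known (their A2), that they are simultaneously unitarily diagonalizable (A3), and that $S_n$ has bounded condition number (A5). HG point out that the operators must in practice be measured, but their theory does not cover the resulting error.

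We include that error. Write $K_i=K(a_i)$, where $K(a)=\sum_{s=1}^r a_sE_s$ for known $p\times p$ matrices $E_s$. Along with $Y_i$ we observe only
$$\hat a_i=a_i+\delta\xi_i,\qquad \hat K_i=K(\hat a_i). \tag{2}$$
Cyclic shifts $E_s$ give convolution with a measured point spread function. The $p^2$ matrix units give arbitrary operators.

The literature on inverse problems with a noisy operator mainly concerns a fixed operator whose measurement error tends to zero (Cavalier and Hengartner, 2005; Hoffmann and Reiß, 2008; Delattre et al., 2012). In (1)–(2) each frame brings a new unknown, so this is an errors-in-variables model with incidental parameters (Neyman and Scott, 1948). Two lines of work on such models are closest to ours.

The first treats general designs by total least squares. Its consistency condition is $\lambda_{\min}(S_n)/\sqrt n\to\infty$ (Gallo, 1982; Kukush and Van Huffel, 2004; Shklyar, 2018). This threshold cannot be lowered in the worst case; compare Mikusheva and Sun (2022). It does not, however, determine the best risk at a given design.

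The second gives efficient estimators when the incidental parameters have a fixed or convergent distribution with nonsingular information (Bickel and Ritov, 1987; van der Vaart, 1996). Pfanzagl (1993) and Strasser (1996) examine when the efficiency bound carries over from random to fixed incidental parameters. The efficient score uses a posterior mean of the regressor as an instrument (Lindsay, 1985; Stefanski and Carroll, 1987), an idea applied to many weak instruments by Zhao et al. (2019). We take this score, and the form of its information matrix, from that work. Its efficiency theory concerns the $\sqrt n$ regime.

Our goal is the exact risk with no limiting distribution and no conditioning assumption. The eigenvalues of the information matrix may range from order $n$ down to a power of $\log n$, as happens when fine detail is barely transmitted. To our knowledge, neither a finite-sample efficiency bound nor a matching lower bound was available in this generality. We keep the two design requirements of HG: the user chooses no tuning parameter, and the estimate can be updated without revisiting old frames.

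**Remark 1.1.** HG also state a multiplicative oracle inequality (their Theorem 3). Their oracle has zero risk at $\theta=0$, so that inequality needs an additive term. With the term $\gamma_n$ added it is equivalent to their Theorem 2, because the oracle risk is at most $p\gamma_n$. We therefore concentrate on their Theorem 2.

Section 2 states the results and defines the estimator. Section 3 covers computation and simpler methods, and Section 4 works out examples. Appendix A contains auxiliary lemmas and Appendix B the proofs.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. The risk is $R(\hat\theta,\theta)=\mathbb E|\hat\theta-\theta|^2$. We put $\Theta=\{\theta:|\theta|\le T\}$ and $q=p+r$.

## 2. Methodology and main results

We make two assumptions on (1)–(2).

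- **(C1)** The $a_i$ are independent random vectors with $|a_i|\le A$.
- **(C2)** The levels $\varepsilon,\delta>0$ are known. The $W_i$ and $\xi_i$ are standard normal vectors, independent of one another and of $(a_i)$.

The unknown laws of $a_1,\ldots,a_n$ form the *design*. They may all differ and may be point masses, so every fixed bounded sequence is covered. Constants $c,C>0$ depend only on $p,r,(E_s),\varepsilon,\delta,A,T$. They never depend on $n$, on $\theta\in\Theta$ or on the design.

### 2.1. Overview and main results

For $t\in\mathbb R^p$ let $F(t)=[E_1t,\ldots,E_rt]$, so that $F(t)a=K(a)t$. Define
$$V_i=\begin{pmatrix}\hat a_i/\delta\\ Y_i/\varepsilon\end{pmatrix},\qquad M_t=\begin{pmatrix}I_r/\delta\\ F(t)/\varepsilon\end{pmatrix},\qquad N_t=\big[-\delta F(t),\ \varepsilon I_p\big],\qquad \Sigma_t=N_tN_t^\top .$$
Then, with $Z_i$ standard normal in $\mathbb R^q$,
$$V_i=M_\theta a_i+Z_i,\qquad N_tM_t=0,\qquad N_tM_\theta a_i=K_i(\theta-t). \tag{3}$$

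Let $\iota$ be an independent uniform index in $\{1,\ldots,n\}$. The denoised operator and its information are
$$\bar K(v)=\mathbb E[K_\iota\mid V_\iota=v],\qquad J_n=n\,\mathbb E\big[\bar K(V_\iota)^\top\Sigma_\theta^{-1}\bar K(V_\iota)\big],\qquad \lambda_n=\lambda_{\min}(J_n).$$
These quantities depend on $\theta$ and on the design. The estimator $\hat\theta_n$, defined in Section 2.3, uses none of them, nor $A$ or $T$.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $n\ge3$, all $\theta\in\Theta$ and all designs with $\lambda_n>0$,*
$$R(\hat\theta_n,\theta)\le\Big\{1+\frac{C(\log n)^{c_0q}}{\sqrt{\lambda_n}}\Big\}\operatorname{tr}J_n^{-1}.$$

For the converse, fix a signal and a design. We compare them with alternatives that reorder the frames and slightly deform the operators. Given $C_1$ and $\eta$, let $\mathcal N_n(\eta)$ consist of the signals $\theta'$ and designs $(Ba_{\sigma(i)})_{i\le n}$, with $\sigma$ a permutation, for which
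$$|\theta'-\theta|\le C_1\eta,\qquad \|B-I_r\|_{\rm op}\le C_1\eta,\qquad \pm(J_n'-J_n)\preceq C_1\eta\,(J_n+\eta^{-3}I_p).$$
Here $J_n'$ is the information matrix of the alternative.

**Theorem 2.** *There are constants $C_1,C,\eta_0>0$ such that, for every $n$, every $\theta\in\Theta$, every design and every $0<\eta\le\eta_0$, all estimators $\theta^\dagger$ satisfy*
$$\sup_{\mathcal N_n(\eta)}R(\theta^\dagger,\theta')\ge(1-C\eta)\operatorname{tr}\big(J_n+\eta^{-3}I_p\big)^{-1}.$$

Take $\eta=\lambda_n^{-1/4}$, and apply Theorem 1 to the alternatives with $2A$ and $T+1$ in place of $A$ and $T$. Whenever $\lambda_n/(\log n)^{2c_0q}\to\infty$, we obtain
$$\inf_{\theta^\dagger}\ \sup_{\mathcal N_n(\lambda_n^{-1/4})}R(\theta^\dagger,\theta')=(1+o(1))\operatorname{tr}J_n^{-1},$$
and the single estimator $\hat\theta_n$ attains this value at every such design.

With a small fixed $\eta$, Theorem 2 gives the lower bound $c/(1+\lambda_n)$. Thus $\lambda_n\to\infty$ is necessary for locally uniform consistency. It is not sufficient for consistency over all designs.

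**Theorem 3.** *Let $r=p\ge2$, $K(a)=\operatorname{diag}(a)$ and $A\ge\sqrt p$. For all large $n$ there is a finite set of pairs, each consisting of a signal in $\Theta$ and an i.i.d. design with*
$$\lambda_n\ge c\,(\log n/\log\log n)^{(p-1)/2},$$
*on which every estimator has maximal risk at least $T^2/16$.*

Since $q=2p$ here, the exponent in Theorem 1 has the correct order in the dimension.

**Remark 2.1.** If $\delta=0$ and the operators are nonrandom, $J_n$ becomes $S_n/\varepsilon^2$. Least squares then has risk exactly $\operatorname{tr}J_n^{-1}\le p\gamma_n$, without (A3) or (A5). This case is classical, and the content of our theorems lies in $\delta>0$.

### 2.2. Regular and random operators

The matrix $J_n$ can be bounded without computing $\bar K$. Let $K_n^{\rm av}=\mathbb EK_\iota$.

**Proposition 4.** *For a unit vector $b$,*
$$b^\top J_nb=n\sup_g\frac{\{\mathbb E\,g(V_\iota)^\top K_\iota b\}^2}{\mathbb E\,g(V_\iota)^\top\Sigma_\theta\, g(V_\iota)}, \tag{4}$$
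*where $g$ ranges over nonzero square-integrable maps into $\mathbb R^p$. Moreover,*
$$c\Big\{n|K_n^{\rm av}b|^2+\frac{(b^\top S_nb)^2}{n}\Big\}\le b^\top J_nb\le\frac{b^\top S_nb}{\varepsilon^2}. \tag{5}$$

**Corollary 5.** *(a) If $\liminf_n\lambda_{\min}(S_n)/n>0$, then $\sup_\Theta R(\hat\theta_n,\theta)=O(\gamma_n)$.*

*(b) If the $a_i$ are i.i.d. and $\mathbb EK_1^\top K_1$ is invertible, then uniformly over $\Theta$,*
$$nR(\hat\theta_n,\theta)\le\operatorname{tr}J_1^{-1}+O\big(n^{-1/2}(\log n)^{c_0q}\big).$$

Bounded smoothing matrices that preserve constant signals have $\lambda_{\max}(S_n)\ge n$. For them, (A5) implies the hypothesis of part (a). The rate of HG therefore persists when the operators neither commute nor are known. For bounded operators, part (b) extends the consistency theorem of HG for random eigenvalues (their Theorem 4) and supplies its rate and constant.

### 2.3. Instruments, weights and the estimator

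We use Stein's identity to produce moment conditions that are affine in the signal, as in non-Gaussian component analysis (Blanchard et al., 2006). We combine them by the two-step method of moments (Hansen, 1982) with a growing space of instruments (Newey, 1990).

Let $\ell_i$ be the number of binary digits of $i$. The frames with $\ell_i=\ell$ form *epoch* $\ell$. Let $\mathcal G_\ell$ be the space of continuous maps $\mathbb R^q\to\mathbb R^p$ that vanish outside $[-\ell,\ell]^q$ and, on each cell of the grid $\ell^{-1}\mathbb Z^q$, are polynomials of degree at most $\ell$ in each variable. Put
$$\mathcal H=\mathcal G_1\oplus\cdots\oplus\mathcal G_{\ell_n},\qquad \|g\|_0^2=\sum_\ell\int|g^{(\ell)}(v)|^2\,dv .$$
For $g\in\mathcal H$, let $g_i$ and $\dot g_i$ be the value and the Jacobian of $g^{(\ell_i)}$ at $V_i$. Write $[g]_i^2=|g_i|^2+\|\dot g_i\|_F^2$. With $\rho=\ell_n^{3q+8}$, define
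$$m_t(g)=\sum_{i\le n}\big\{g_i^\top N_tV_i-\operatorname{tr}(\dot g_iN_t^\top)\big\},$$
$$Q(g)=\sum_{i\le n}[g]_i^2+\rho\|g\|_0^2,\qquad \Omega_s(g)=\sum_{i\le n}\big\{|N_s^\top g_i|^2+\|\dot g_iN_s^\top\|_F^2\big\}+\rho\|g\|_0^2 .$$
Gaussian integration by parts, conditionally on $a_i$, together with (3) gives
$$\mathbb E\,m_t(g)=\sum_{i\le n}\mathbb E\,g_i^\top K_i(\theta-t). \tag{6}$$
In particular, each summand of $m_\theta(g)$ is centered, whatever the operators are.

A pilot estimate and its refinement are
$$\tilde\theta=\arg\min_t\max_{g\ne0}\frac{m_t(g)^2}{Q(g)},\qquad \check\theta=\arg\min_t\max_{g\ne0}\frac{m_t(g)^2}{\Omega_{\tilde\theta}(g)},$$
with ties broken by minimum norm. The estimator $\hat\theta_n$ is the projection of $\check\theta$ onto the centered ball of radius $\ell_n$.

## 3. Computational concerns and alternate methods

### 3.1. Computations

The dimension of $\mathcal H$ is at most $C\ell_n^{3q+1}$. In any basis, $m_t$ is a vector that is affine in $t$, and $\Omega_s$ is a matrix that is quadratic in $s$. Apart from the deterministic ridge term, their coefficients and the matrix $Q$ are sums of terms depending only on $(i,V_i)$. Both minimizations are linear least squares problems. Storage and arithmetic per frame are thus bounded by a power of $\log n$, and the length of the survey need not be known.

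The dependence on $q$ is exponential. For convolution one can apply the method separately to each pair of conjugate frequencies, where $q\le4$. This gives up the information that different frequencies carry about one another.

### 3.2. Substitution, averaging and total least squares

Substituting $\hat K_i$ for $K_i$ in least squares adds $n\delta^2\sum_sE_s^\top E_s$ to the expected normal matrix. The resulting bias does not vanish as $n$ grows.

Averaging the frames corresponds to constant instruments in (4). Correcting the normal matrix, which is the idea behind total least squares, corresponds to the instruments $\hat K_ib$. These two choices give the two terms on the left of (5). The next section shows that both terms can be bounded while $\lambda_n$ grows like a power of $n$.

## 4. Supporting examples

**Convolution.** Let the $E_s$ be the cyclic shifts and let $\beta$ be the unitary Fourier transform of $\theta$. Then $\bar K(v)$ and $\Sigma_\theta$ are circulant. If $\bar D_j(v)$ are the eigenvalues of $\bar K(v)$,
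$$\operatorname{tr}J_n^{-1}=\sum_{j=1}^p\frac{\varepsilon^2+p\delta^2|\beta_j|^2}{\sum_{i\le n}\mathbb E|\bar D_j(V_i)|^2}.$$
Measurement error thus raises the noise level and replaces each transfer coefficient in the formulas of HG by its posterior mean.

**A weak component predicted by a strong one.** Let $r=p=2$, $K(a)=\operatorname{diag}(a)$ and $0<\alpha<1/2$. With $x_i$ uniform on $\{-1,0,1\}$, take
$$a_i=\big(x_i,\ i^{-\alpha}(x_i^2-2/3)\big).$$
Then $K_n^{\rm av}=0$ and $\lambda_{\min}(S_n)\asymp n^{1-2\alpha}$. Assumption (A5) always fails, and the total least squares condition fails for $\alpha\ge1/4$.

The matrix $J_n$ is diagonal, with first entry of order $n$. The instrument $(0,\hat a_{i1}^2)$ in (4) bounds its second entry below by $cn^{-1}(\sum_i i^{-\alpha})^2$. With (5), this gives $\lambda_n\asymp n^{1-2\alpha}$. The local minimax risk is therefore of order $n^{2\alpha-1}$ for every $\alpha<1/2$, as it is for known operators. If $i^{-\alpha}$ is replaced by $i^{-1/2}\log^k(i+1)$ with $k$ large, $\hat\theta_n$ remains consistent although $\lambda_{\min}(S_n)$ is only a power of $\log n$.

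**A weak component alone.** Let $r=p=1$ and $K_i=\pm i^{-\alpha}$ with independent fair signs. Again $S_n\asymp n^{1-2\alpha}$. By symmetry, $|\bar K(v)|\le Ce^{C|v|}S_n/n$, so (5) gives $J_n\asymp n^{1-4\alpha}$. The local minimax risk is now of order $n^{4\alpha-1}$ for $\alpha<1/4$, and it does not tend to zero for $\alpha\ge1/4$. Hence $\gamma_n$ does not determine even the rate once the operators are measured.

## 5. Discussion

When the smallest eigenvalue of $J_n$ exceeds a power of $\log n$, the local minimax risk is asymptotically $\operatorname{tr}J_n^{-1}$, and one recursive estimator attains it.

We have not found the best value of that power. Below it, our bounds determine the risk only up to logarithmic factors, and simpler estimators may do better on particular designs. We also rely on bounded operators and on Gaussian noise of known level. Finally, the constants depend on $p$ and $\delta$, so the results describe the regime of HG, in which the resolution is fixed and the number of frames grows.

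## Appendix A. Auxiliary lemmas

The letter $L$ denotes a quantity $C\ell_n^{kq}$ with $k$ an absolute constant. It may change from line to line. On $\mathcal H$ we use the norm $\|g\|^2=\mathbb E\,\Omega_\theta(g)$, its inner product $\langle\cdot,\cdot\rangle$, and the dual norm $\|\cdot\|_*$. The bilinear form of $\Omega_s$ is $\Omega_s(\cdot,\cdot)$. We put $\Gamma_b=m_0-m_b$, which is linear in $b$, so that $m_t=m_\theta-\Gamma_{t-\theta}$.

**Lemma 6.** *For $g\in\mathcal H$, we have $[g]_i^2\le C\ell_n^{-2}\|g\|^2$ almost surely, and $\mathbb EQ(g)\le L\|g\|^2$.*

*Proof.* Consider a cell of the grid for $\mathcal G_\ell$. Expansion in Legendre polynomials bounds the maximum of $|g|^2$ on the cell by $(\ell+1)^{2q}$ times its average. Markov's polynomial inequality bounds each partial derivative by $2\ell^3\max|g|$. Therefore
$$\sup_{\rm cell}\big(|g|^2+\|\nabla g\|_F^2\big)\le C\ell^{2q+6}\operatorname{avg}_{\rm cell}|g|^2 . \tag{7}$$
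The cell has volume $\ell^{-q}$ and $\rho\|g\|_0^2\le\|g\|^2$, which gives the first claim.

The density $f_i$ of $V_i$ satisfies $|\nabla\log f_i(v)|\le|v|+C$. On each cell inside $[-\ell,\ell]^q$ it therefore varies by at most a constant factor. By (7), $\mathbb E[g]_i^2\le L\,\mathbb E|g_i|^2$. Since $\Sigma_\theta\succeq\varepsilon^2I_p$, the second claim follows. ∎

**Lemma 7.** *Let $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i$ is a linear functional on $\mathcal H$ determined by $V_i$ and $|\Lambda_i(g)|\le C\ell_n[g]_i$. For $n$ larger than a constant, with probability at least $1-Cn^{-3}$, we have $\|\Lambda-\mathbb E\Lambda\|_*\le L$ and*
$$\tfrac12\|g\|^2\le\Omega_\theta(g)\le CQ(g)\le L\|g\|^2\qquad\text{for all }g\in\mathcal H. \tag{8}$$

*Proof.* We use Bernstein's inequality (Tropp, 2012, Theorem 1.4). If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|_{\rm op}\le u$ and $\|\sum\mathbb EX_i^2\|_{\rm op}\le v$, then
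$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|_{\rm op}\ge x\Big)\le2d\exp\{-x^2/(2v+2ux/3)\}.$$

Let $(e_k)$ be an orthonormal basis of $\mathcal H$. It has at most $L$ elements. By Lemma 6, the random summands of $\Lambda(e_k)$ and of $Q(e_k)$ are bounded by $C$ and have total variance at most $L$. Also $\mathbb EQ(e_k)\le L$. The scalar inequality and a union bound give $\|\Lambda-\mathbb E\Lambda\|_*\le L$ and $\sum_kQ(e_k)\le L$. The latter implies the last inequality in (8). The middle inequality is deterministic.

In this basis the random summands of $\Omega_\theta$ are positive semidefinite with norm at most $C\ell_n^{-2}$, and their expectations sum to at most the identity. We may thus take $u=v=C\ell_n^{-2}$ and $x=1/2$. The first inequality in (8) fails with probability at most $Le^{-c\ell_n^2}\le n^{-3}$. ∎

The next lemma approximates the ideal instruments. Define
$$\bar K_\ell(v)=\mathbb E[K_\iota\mid V_\iota=v,\ \ell_\iota=\ell],\qquad J^\circ=\sum_{i\le n}\mathbb E\,\bar K_{\ell_i}(V_i)^\top\Sigma_\theta^{-1}\bar K_{\ell_i}(V_i),$$
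and put $|b|_\circ^2=b^\top J^\circ b$. Jensen's inequality gives $J_n\preceq J^\circ\preceq CnI_p$.

**Lemma 8.** *Suppose $\tau:=\lambda_n^{-1/2}\le1$. There are $h^b\in\mathcal H$, linear in $b\in\mathbb R^p$, with $[h^b]_i\le C\ell_n|b|$ and*
$$\|\mathbb E\Gamma_b-\langle h^b,\cdot\rangle\|_*\le L|b|, \tag{9}$$
$$|\langle h^u,h^b\rangle-u^\top J^\circ b|\le L\tau|u|_\circ|b|_\circ, \tag{10}$$
$$\{\mathbb E\,m_\theta(h^b)^2\}^{1/2}\le|b|_\circ+C|b|. \tag{11}$$

*Proof.* Let $w^b$ have components $\Sigma_\theta^{-1}\bar K_\ell(\cdot)b$. We extend the notation $g_i$, $\dot g_i$, $[g]_i$ and $m_\theta(g)$ to it. If $P_\ell$ is the law of $a_\iota$ given $\ell_\iota=\ell$, then
$$\bar K_\ell(v)=\frac{\int K(a)\exp(v^\top M_\theta a-|M_\theta a|^2/2)\,dP_\ell(a)}{\int\exp(v^\top M_\theta a-|M_\theta a|^2/2)\,dP_\ell(a)} .$$
This depends on $v$ only through $M_\theta^\top v$, so $\dot w^b_iN_\theta^\top=0$.

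For complex $v$ with $|\operatorname{Im}v|\le c$, the phases in these integrals lie in $[-1,1]$. The real part of the denominator is then at least $\cos1$ times its value at $\operatorname{Re}v$. Hence each component of $w^b$ is holomorphic and bounded by $C|b|$ on this strip.

Let $T_z$ be the Taylor polynomial of total degree $\ell-1$ of the $\ell$th component at a grid point $z$. By Cauchy's estimates there is a constant $\ell_*$ such that, for $\ell\ge\ell_*$, the Taylor remainder and its gradient are at most $C4^{-\ell}|b|$ on the cells touching $z$.

Let $\chi_z$ be the multilinear hat function at $z$. Define the $\ell$th component of $h^b$ as $\sum_z\chi_zT_z$, summed over the grid points in $(-\ell,\ell)^q$, and as zero if $\ell<\ell_*$. It belongs to $\mathcal G_\ell$. Since $|\nabla\chi_z|\le C\ell$, it is bounded together with its gradient by $C\ell|b|$. On $[-\ell+1,\ell-1]^q$ the hat functions sum to one, so there the error and its gradient are at most $C2^{-\ell}|b|$. Epoch $\ell$ has at most $2^\ell$ frames, and the $V_i$ have uniformly Gaussian tails. Summing over epochs gives
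$$\sum_{i\le n}\mathbb E\big\{(1+|V_i|^2)[h^b-w^b]_i^2\big\}\le C|b|^2,\qquad \rho\|h^b\|_0^2\le L|b|^2. \tag{12}$$

The map $g\mapsto\big((N_\theta^\top g_i,\dot g_iN_\theta^\top)_{i\le n},\sqrt\rho\,g\big)$ embeds $\mathcal H$ isometrically into a direct sum of $L^2$ spaces. By (12), the image of $h^b$ lies within $L|b|$ of $\mathbf w^b=\big((N_\theta^\top w_i^b,0)_{i\le n},0\big)$. By (6), the inner product of $\mathbf w^b$ with the image of $g$ is
$$\sum_i\mathbb E\,g_i^\top\bar K_{\ell_i}(V_i)b=\sum_i\mathbb E\,g_i^\top K_ib=\mathbb E\Gamma_b(g).$$
The inner product of $\mathbf w^u$ and $\mathbf w^b$ is $u^\top J^\circ b$. Cauchy–Schwarz and $|b|\le\tau|b|_\circ$ now give (9) and (10).

Finally, $N_\theta V_i\sim N(0,\Sigma_\theta)$ is independent of $M_\theta^\top V_i$. Thus $m_\theta(w^b)=\sum_i(w_i^b)^\top N_\theta V_i$ has second moment $|b|_\circ^2$. The summands of $m_\theta(h^b-w^b)$ are independent and centered, so by (12) its second moment is at most $C|b|^2$. This proves (11). ∎

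The last lemma compares a randomly ordered sample with an i.i.d. one. Greenshtein and Ritov (2009) proved a bound of this kind for scalar means; see also Han and Niles-Weed (2024). Our proof uses the blanket decomposition of Balle et al. (2019).

**Lemma 9.** *Let $x_1,\ldots,x_n\in\mathbb R^r$ be independent with $|x_i|\le A'$. Let $X_i=x_{\sigma(i)}+\zeta_i$, where the uniform permutation $\sigma$ and the standard normal $\zeta_i$ are independent of everything else. Then*
$$\sum_i\mathbb E\big|\mathbb E[x_{\sigma(i)}\mid X_1,\ldots,X_n]-\mathbb E[x_{\sigma(i)}\mid X_i]\big|^2\le C(r,A').$$

*Proof.* Assume $n\ge2$, and write $\mathsf d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $f_j$ be the density of $x_j+\zeta_1$ and let $\nu$ be the $N(0,\frac34I_r)$ density. Then $f_j\ge\alpha\nu$ and $\int f_j^2/\nu\le C$, with $\alpha\in(0,1)$ and $C$ depending only on $r,A'$.

Let $\mathbb Q_j$ be the law of $(X_l)_{l\ne i}$ given $\sigma(i)=j$. For $j\ne k$, the lists with laws $\mathbb Q_j$ and $\mathbb Q_k$ have $n-2$ components in common. Write each common component as a mixture that draws from $\nu$ with probability $\alpha$, and condition on which of them do so. Their number $m$ is binomial.

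Both lists then arise, through the same randomization, from a shuffled list of $m$ draws from $\nu$ and one draw from $f_k$ or $f_j$. Such a list has $\chi^2$ divergence at most $C/(m+1)$ from $\nu^{\otimes(m+1)}$. The triangle inequality, data processing and convexity give
$$\mathsf d^2(\mathbb Q_j,\mathbb Q_k)\le C\,\mathbb E(m+1)^{-1}\le C/n .$$
Consequently, the law $P$ of $(x,X):=(x_{\sigma(i)},(X_l)_{l\le n})$ satisfies $\mathsf d^2(P,P')\le C/n$, where $P'$ is the product of the law of $(x_{\sigma(i)},X_i)$ with $\mathbb Q_1$.

Put $g=\mathbb E_{P'}[x\mid X]=\mathbb E_P[x\mid X_i]$ and $e=\mathbb E_P[x\mid X]-g$. By Cauchy–Schwarz,
$$\|e\|_{L^2(P)}^2=(\mathbb E_P-\mathbb E_{P'})\,e^\top(x-g)\le2A'\mathsf d\,\big(\|e\|_{L^2(P)}+\|e\|_{L^2(P')}\big).$$
Also $\|e\|_{L^2(P')}\le\|e\|_{L^2(P)}+2A'\mathsf d$. Hence $\|e\|_{L^2(P)}\le5A'\mathsf d$. Squaring and summing over $i$ proves the lemma. ∎

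## Appendix B. Proofs

### Proof of Theorem 1

Let $\tau=\lambda_n^{-1/2}$. Choose $L_0$, of the same form as $L$, so large that each of the finitely many products $L\tau$ below is at most $1/4$ when $\lambda_n\ge L_0$.

If $\lambda_n<L_0$, then $\tau\operatorname{tr}J_n^{-1}\ge L_0^{-3/2}$. The theorem then follows from $R(\hat\theta_n,\theta)\le(\ell_n+T)^2$. Assume from now on that $\lambda_n\ge L_0$. Since $\lambda_n\le Cn$, we may also assume that Lemma 7 applies and that $\ell_n\ge T+1$.

Apply Lemma 7 to $m_\theta$, to $\Gamma_b$, and to the random part of $\Omega_\theta(h^b,\cdot)$, with $b$ running through the standard basis. Its hypothesis holds because $|V_i|\le C\ell_n$ whenever $g_i\neq0$. By linearity and (9), there is an event $\mathcal A$ of probability at least $1-Cn^{-3}$ on which (8) holds and, for all $b$,
$$\|m_\theta\|_*\le L,\qquad \|\Gamma_b-\langle h^b,\cdot\rangle\|_*+\|\Gamma_b-\Omega_\theta(h^b,\cdot)\|_*\le L\tau|b|_\circ . \tag{13}$$
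By (10), $\frac12|b|_\circ\le\|h^b\|\le2|b|_\circ$. Hence $\|\Gamma_b\|_*\ge\frac14|b|_\circ$ on $\mathcal A$. We work on this event until the last step.

*The pilot.* By (8), the dual norm of $Q$ is equivalent to $\|\cdot\|_*$ up to a factor $L$. The definition of $\tilde\theta$ therefore gives $\|m_{\tilde\theta}\|_*\le L$. Thus $\|\Gamma_{\tilde\theta-\theta}\|_*\le L$, and $|\tilde\theta-\theta|\le L\tau$. Since $N_s$ is affine in $s$,
$$|\Omega_{\tilde\theta}(g,h)-\Omega_\theta(g,h)|\le C|\tilde\theta-\theta|\sqrt{Q(g)Q(h)}\le L\tau\|g\|\,\|h\|. \tag{14}$$
In particular, $\Omega_{\tilde\theta}(g)\ge\frac14\|g\|^2$.

*The fitted instruments.* Define $\hat h^b\in\mathcal H$ by $\Omega_{\tilde\theta}(\hat h^b,\cdot)=\Gamma_b$. From (13) and (14),
$$\|\hat h^b-h^b\|\le4\|\Gamma_b-\Omega_{\tilde\theta}(h^b,\cdot)\|_*\le L\tau|b|_\circ . \tag{15}$$

*The refinement.* The normal equations for $\check\theta$ state that $m_{\check\theta}(\hat h^b)=0$ for all $b$. With $u=\check\theta-\theta$, this reads $\Gamma_u(\hat h^b)=m_\theta(\hat h^b)$. By (10), (13) and (15),
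$$|\Gamma_u(\hat h^b)-b^\top J^\circ u|\le L\tau|u|_\circ|b|_\circ,\qquad |m_\theta(\hat h^b)-m_\theta(h^b)|\le L\tau|b|_\circ .$$
Also $|m_\theta(h^b)|\le L|b|_\circ$. Taking $b=u$ shows that $|u|_\circ\le L$. Hence $|u|\le1$, so the projection is inactive and $\hat\theta_n=\check\theta$. We conclude that on $\mathcal A$,
$$|b^\top J^\circ(\hat\theta_n-\theta)-m_\theta(h^b)|\le L\tau|b|_\circ\qquad\text{for all }b. \tag{16}$$

*The risk.* Off $\mathcal A$ we have $|b^\top J^\circ(\hat\theta_n-\theta)|\le C\sqrt n\,\ell_n|b|_\circ$. This contributes at most $C\ell_nn^{-1}|b|_\circ\le L\tau|b|_\circ$ to the $L^2$ norm. Together with (11) and (16), it gives
$$\mathbb E\{b^\top J^\circ(\hat\theta_n-\theta)\}^2\le(1+L\tau)\,b^\top J^\circ b .$$
Let $b$ run through the columns of $(J^\circ)^{-1}$ and sum. Since $J^\circ\succeq J_n$, we obtain $R(\hat\theta_n,\theta)\le(1+L\tau)\operatorname{tr}J_n^{-1}$. ∎

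### Proof of Theorem 2

We adapt the van Trees argument (Gill and Levit, 1995). The means of the $V_i$ lie in the subspace $\ker N_\theta$. For the sharp constant, they must move orthogonally to this subspace as the signal varies. Such motions depend on the path followed by the signal, so we put the prior on pairs consisting of a signal and a rotation within the subspace.

*The alternatives.* Let $U$ be a $q\times r$ matrix whose columns are an orthonormal basis of $\ker N_\theta$, which is the range of $M_\theta$. Put $x_i=U^\top M_\theta a_i$. The projection onto $(\ker N_t)^\perp$ is $P_t=N_t^\top\Sigma_t^{-1}N_t$. Write $u=t-\theta$ and $\dot N_b=N_b-N_0$, and set
$$G_t=P_tU=N_t^\top\Sigma_t^{-1}\dot N_uU,\qquad U_t=(U-G_t)(I_r-G_t^\top G_t)^{-1/2}.$$
For $|u|\le c$ we have $\|G_t\|_{\rm op}\le C|u|\le1/2$. Then $U_t$ is a smooth orthonormal basis of $\ker N_t$, and the formula gives
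$$|(U_t-U)x|\le C|G_tx|\qquad\text{for all }x. \tag{17}$$

For $\omega=(t,O)$ with $O\in SO(r)$, put $U_\omega=U_tO$. Given $\omega$ and a permutation $\sigma$, let $V_i=U_\omega x_{\sigma(i)}+Z_i$. This is the model with signal $t$ and design $(B_\omega a_{\sigma(i)})$, where $B_\omega$ consists of the first $r$ rows of $\delta U_\omega U^\top M_\theta$. In particular, $\|B_\omega-I_r\|_{\rm op}\le C\|U_\omega-U\|_{\rm op}$.

Let $\bar x=\mathbb E[x_\iota\mid x_\iota+\zeta]$ with $\zeta$ standard normal, and let $H=n\,\mathbb E\bar x\bar x^\top$. Since $\dot N_bM_ta=-K(a)b$, the information matrix $J_\omega$ of this alternative satisfies
$$b^\top J_\omega b=\|\Sigma_t^{-1/2}\dot N_bU_\omega H^{1/2}\|_F^2 . \tag{18}$$
At $\omega=(\theta,I_r)$ it equals $J_n$.

Put $\kappa=\eta^{-3}$, $J_+=J_n+\kappa I_p$, $|b|_+^2=b^\top J_+b$ and $H_+=H+\kappa I_r$. Define
$$D(\omega)^2=\|(U_\omega-U)H_+^{1/2}\|_F^2+\kappa|u|^2,\qquad \mathcal D=\{\omega:D(\omega)\le\eta^{-1/2}\}.$$
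On $\mathcal D$, both $|u|$ and $\|U_\omega-U\|_{\rm op}$ are at most $\eta$. By (18), the square roots of $b^\top J_\omega b$ and $b^\top J_nb$ differ there by at most $C\eta|b|_++C|b|D\le C\eta|b|_+$. Hence
$$\pm(J_\omega-J_n)\preceq C\eta J_+\qquad\text{on }\mathcal D. \tag{19}$$
All these alternatives therefore belong to $\mathcal N_n(\eta)$ for a suitable $C_1$.

*A volume bound.* Let $d\omega$ be the product of Lebesgue and Haar measure. On $\mathcal D$, (17) allows us to write $O=e^\Xi$ with $\Xi$ antisymmetric and $\|\Xi\|_{\rm op}\le C\eta$. We claim that, for $|u|\le c$ and $\|\Xi\|_{\rm op}\le1$,
$$D(\omega)\asymp|u|_++\|\Xi H_+^{1/2}\|_F . \tag{20}$$
The formula for $G_t$ and (18) give $\|G_tH_+^{1/2}\|_F+\sqrt\kappa|u|\asymp|u|_+$. Because $G_t=-P_t(U_\omega-U)$, it follows that $|u|_+\le CD$. Next,
$$U_\omega-U=U_t(O-I_r)+(U_t-U),$$
and by (17) the last term contributes at most $C|u|_+$ to $D$. Finally, $|(e^\Xi-I_r)x|\asymp|\Xi x|$. These facts prove (20).

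The right side of (20) is a norm in $(u,\Xi)$, and Haar measure is comparable to Lebesgue measure in the coordinate $\Xi$. For $\eta_0$ small enough, this gives
$$\operatorname{vol}(\mathcal D)\le C\operatorname{vol}\{D\le\eta^{-1/2}/2\}. \tag{21}$$

*The directions.* For $b\in\mathbb R^p$, let $\mathcal X_b$ be the vector field
$$\dot t=b,\qquad \dot O=-(U_t^\top\partial_bU_t)\,O .$$
It is linear in $b$. The matrix $U_t^\top\partial_bU_t$ is antisymmetric, so the flow translates $t$ and multiplies $O$ on the left by a rotation that does not depend on $O$. The flow therefore preserves $d\omega$. Differentiating $N_tU_t=0$ gives
$$\dot U_b:=\mathcal X_bU_\omega=P_t(\partial_bU_t)O=-N_t^\top\Sigma_t^{-1}\dot N_bU_\omega .$$
Thus $\dot U_b$ has range in $(\ker N_t)^\perp$, and $\|\dot U_bH^{1/2}\|_F^2=b^\top J_\omega b$. By (19), $|\mathcal X_bD|\le C|b|_+$ almost everywhere on $\mathcal D$.

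Give $\omega$ the density $\pi$ proportional to $(1-\sqrt\eta D)_+^2$. It is Lipschitz with compact support. By (21),
$$\int_{\pi>0}(\mathcal X_b\pi)^2/\pi\ d\omega\le C\eta|b|_+^2 . \tag{22}$$

*The score.* Let $\sigma$ be uniform, and let $f_\omega$ be the resulting density of the data. Put $\tilde x_i=\mathbb E[x_{\sigma(i)}\mid U_\omega^\top V_1,\ldots,U_\omega^\top V_n]$. Since $|U_\omega x|=|x|$,
$$\mathcal X_b\log f_\omega=\sum_iV_i^\top\dot U_b\tilde x_i=\sum_i(P_tZ_i)^\top\dot U_b\tilde x_i .$$
The $P_tZ_i$ are independent of one another and of $(\tilde x_i)$. Given $\omega$, this score is therefore centered, with variance $\sum_i\mathbb E|\dot U_b\tilde x_i|^2$. Lemma 9 and orthogonality of conditional expectations give $\sum_i\mathbb E\tilde x_i\tilde x_i^\top\preceq H+CI_r$. So the variance is at most
$$b^\top J_\omega b+C|b|^2\le(1+C\eta)|b|_+^2 .$$
Write $\mathcal X_b\log(\pi f_\omega)=b^\top S$. Combining the last bound with (22) gives $\mathbb ESS^\top\preceq(1+C\eta)J_+$.

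We may assume that $\theta^\dagger$ has finite Bayes risk. Since $\mathcal X_b$ preserves $d\omega$ and $\mathcal X_bt=b$, integration by parts gives $\mathbb E(\theta^\dagger-t)S^\top=I_p$. The matrix Cauchy–Schwarz inequality yields
$$\mathbb E(\theta^\dagger-t)(\theta^\dagger-t)^\top\succeq(1+C\eta)^{-1}J_+^{-1}.$$
The trace of the left side is an average of risks over $\mathcal N_n(\eta)$, which proves the theorem. ∎

### Proof of Theorem 3

We use the second-moment method for mixtures (Ingster and Suslina, 2003). Put $d=p-1$. Let $x$ be uniform on $[-1,1]^d$, let $X=x+\delta\xi$, and let $\mathcal Tg=\mathbb E[g(x)\mid X]$. Consider polynomials $g$ of degree less than $k$ in each variable, where $k\ge2$. They form a space of dimension $m=k^d$. Let $\|g\|_\infty$ be the maximum on the cube.

With $\xi'$ an independent standard normal vector, put $\tilde g(y)=\mathbb E\,g(y+\sqrt{-1}\,\delta\xi')$. Then $\mathbb E[\tilde g(X)\mid x]=g(x)$. The coefficients of $g$ are at most $C^k\|g\|_\infty$, so Gaussian moment bounds give $\|\tilde g(X)\|_2\le e^{Ck\log k}\|g\|_\infty$. The Legendre bound used in Lemma 6 gives
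$$k^{-2d}\|g\|_\infty^2\le\mathbb Eg(x)^2=\mathbb E[\mathcal Tg\cdot\tilde g(X)].$$
Hence $\|g\|_\infty\le e^{Ck\log k}\|\mathcal Tg\|_2$.

We can therefore choose $g_1,\ldots,g_m$ with the $\mathcal Tg_j$ orthonormal. For $s\in\{\pm1\}^m$, put
$$g_s=\upsilon n^{-1/2}\sum_js_jg_j,\qquad \upsilon^4=1/(10m).$$
Take $k=\lfloor c\log n/\log\log n\rfloor$ with $c$ small. Then $\|g_s\|_\infty\le n^{-1/3}$ for large $n$.

Let $\theta$ be either $0$ or $Te_p$, and put $w=(1/\delta,\theta_p/\varepsilon)$. Let the $a_i$ be independent copies of $(x,g_s(x)/|w|)$. For large $n$, $|a_i|\le A$. The matrix $J_n$ is diagonal. By Jensen's inequality, conditioning on $X$ alone can only reduce its entries. The first $d$ entries are thus at least $cn$, and the last is at least $cn\|\mathcal Tg_s\|_2^2\ge c\sqrt m$. This is the stated bound on $\lambda_n$.

Let $P_0$ be the law of the data when $g_s$ is replaced by zero. It is the same for both signals. Relative to $P_0$, one frame has likelihood ratio
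$$\Lambda_s=\mathbb E\big[\exp\{g_s(x)z-g_s(x)^2/2\}\mid X\big],$$
where $z$, held fixed in the expectation, is the component of $(\hat a_p/\delta,Y_p/\varepsilon)$ along $w$. With $x,x'$ conditionally independent given $X$,
$$\mathbb E_0\Lambda_s\Lambda_{s'}=\mathbb E\,e^{g_s(x)g_{s'}(x')}\le1+\upsilon^2s^\top s'/n+n^{-4/3}.$$
For either signal, the uniform mixture over $s$ of the laws of $n$ frames therefore satisfies
$$1+\chi^2\le\mathbb E_{s,s'}\exp(\upsilon^2s^\top s'+n^{-1/3})\le\exp(m\upsilon^4/2+n^{-1/3})\le1.1$$
for large $n$. Each mixture is within total variation $1/4$ of $P_0$, so the two are within $1/2$ of each other. Le Cam's two-point inequality gives maximal risk at least $(T/2)^2/4=T^2/16$. ∎

### Proofs of Proposition 4 and Corollary 5

In (4), conditioning on $V_\iota$ replaces $K_\iota$ by $\bar K(V_\iota)$. Cauchy–Schwarz then proves the identity, with the supremum attained at $g=\Sigma_\theta^{-1}\bar Kb$ unless both sides vanish. The choices $g=K_n^{\rm av}b$ and $g(V_\iota)=\hat K_\iota b$ give the two terms on the left of (5). Jensen's inequality and $\Sigma_\theta\succeq\varepsilon^2I_p$ give the right side.

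Under either hypothesis of Corollary 5, inequality (5) shows that $\lambda_n$ is of order $n$ uniformly over $\Theta$, and $\gamma_n\asymp1/n$. In case (b), $J_n=nJ_1$. Both statements now follow from Theorem 1. ∎
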